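\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}

\title{Error Bounds for Semi-supervised Community Detection\\ via Signed Edge Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AngleMin+ algorithm of Jiang and Ke predicts the community of a node that joins a partially labeled network. Their main result is an exponential bound on its misclassification probability under the degree-corrected block model, together with a comparison to an ideal classifier. We give a short proof of both. We bound angles by $\ell_1$ distances and test these against sign vectors: one sign vector separates two communities, and a union bound over all sign vectors controls the noise. No Gram matrix or matrix perturbation bound is needed. The proof also removes the degree heterogeneity condition of the original analysis and allows the connectivity matrix to be singular.
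\end{abstract}

\section{Introduction}

In many social and citation networks, the communities of a few nodes are known, while for the others we see only their links. When a new user or author arrives, we would like to predict its community from both kinds of information. Formally, we observe the adjacency matrix $A$ of $n$ existing nodes, the labels of a subset $\cL$ of them, and the vector $X\in\{0,1\}^n$ of edges of the new node. The task is to assign the new node to one of $K$ communities.

A common approach is to cluster the network roughly and then classify a node by its edge counts into the clusters. \citet{amini} fit a pseudo-likelihood to these counts. \citet{gao} normalize them by cluster size and attain minimax rates in assortative degree-corrected block models (DCBM). \citet{yuan} refine labels by cosine similarity in popularity adjusted block models. \citet{zhou} reconstructs the counts spectrally and matches an oracle risk in the stochastic block model. These works are unsupervised. For the semi-supervised problem, \citet{jk} propose AngleMin+, which compares the directions of count vectors and so handles unequal degrees and non-assortative communities. They show that its population angles are separated (their Theorem~1) and that its empirical angles concentrate (Theorem~2). They deduce an exponential error bound (Corollary~1) and show that the error exponent is optimal up to a constant factor (Theorem~3).

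Their proof, the only one we know, has three laborious parts. First, the population angles are expressed through a normalized Gram matrix, which is compared with its counterpart for the true labels by a perturbation argument. Second, the noise is bounded coordinate by coordinate, in several cases, and the absence of self-loops leaves a bias that is controlled by an extra assumption. Last, the comparison with the ideal classifier requires a second, finer analysis of the Gram matrix.

We keep their division into signal and noise, and treat both with the identity
\begin{equation}\label{dual}
\|v\|_1=\max_{\sigma\in\{-1,1\}^{2K}}\sigma'v,\qquad v\in\mathbb{R}^{2K}.
\end{equation}
For a count vector $v$, the quantity $\sigma'v$ is a signed count of edges. Misclustering a node can only flip the sign of its contribution, so separation takes one inequality. A signed count is a sum of independent variables, so concentration takes one Chernoff bound, which also absorbs the bias. The separation we obtain is already sharp enough for the comparison with the ideal classifier.

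The tools are classical. The union bound over signs is the device behind the Bretagnolle--Huber--Carol inequality for multinomial vectors \citep{vw,weissman}. The separation step is a diagonal dominance argument \citep[cf.][]{varah}, and $\ell_1$ geometry was used for the DCBM by \citet{gao}. Our contribution is the resulting analysis of AngleMin+.

\section{Semi-supervised community detection}

We recall the model and the algorithm of \citet{jk}. Write $[n]=\{1,\ldots,n\}$ and $\cU=[n]\setminus\cL$, and give the new node the index $n+1$. Standard basis vectors are denoted by $e_k$, and the Euclidean norm by $\|\cdot\|$.

\paragraph{2.1 The DCBM model}
Fix $K\geq2$. Node $i$ has a label $y_i\in[K]$ and a degree parameter $\theta_i\in(0,1]$. Let $P$ be a symmetric nonnegative $K\times K$ matrix with unit diagonal. In the DCBM \citep{karrer}, the adjacency matrix $\bar A$ of all $n+1$ nodes is symmetric with zero diagonal, and its entries above the diagonal are independent, with
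\[
\bar A_{ij}\sim\mathrm{Bernoulli}(\Omega_{ij}),\qquad \Omega_{ij}=\theta_i\theta_jP_{y_iy_j}.
\]
The same formula defines $\Omega_{ii}=\theta_i^2$. Put $k^*=y_{n+1}$, $\theta^*=\theta_{n+1}$, $\theta=(\theta_1,\ldots,\theta_n)'$ and $\cC_k=\{i\in[n]:y_i=k\}$. The restrictions of $\theta$ to $\cC_k$ and to $\cL\cap\cC_k$ are $\theta^{(k)}$ and $\theta^{(k)}_{\cL}$. Every community contains a labeled node.

\paragraph{2.2 The AngleMin+ estimate}
An unsupervised algorithm, run on the submatrix $A_{\cU\cU}$, gives each $j\in\cU$ a cluster $\hat z_j\in[K]$. Denote this clustering by $\hat\Pi_{\cU}$. It sorts the existing nodes into $2K$ bins: $g(j)=y_j$ for $j\in\cL$, and $g(j)=K+\hat z_j$ for $j\in\cU$. For $x\in\mathbb{R}^n$, the vector of bin totals is
\[
f(x)=\sum_{j=1}^n x_je_{g(j)}\in\mathbb{R}^{2K}.
\]
Define $A^{(k)},\Omega^{(k)}\in\mathbb{R}^n$ by $A^{(k)}_j=\sum_{i\in\cL\cap\cC_k}A_{ij}$ and $\Omega^{(k)}_j=\sum_{i\in\cL\cap\cC_k}\Omega_{ij}$. Let $\psi(u,v)$ be the angle between $u$ and $v$, taken to be $\pi/2$ if either is zero. The empirical and population angles are
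\[
\hat\psi_k=\psi\bigl(f(A^{(k)}),f(X)\bigr),\qquad \psi_k=\psi\bigl(f(\Omega^{(k)}),f(\EE X)\bigr).
\]
AngleMin+ returns a minimizer $\hat y$ of $\hat\psi_k$ over $k\in[K]$.

\section{Theoretical properties}

Throughout, we assume that for constants $C_1\geq 1$ and $\gamma>0$,
\begin{equation}\label{cond}
\max_{k,\ell}P_{k\ell}\leq C_1,\qquad \min_k\|\theta^{(k)}\|_1\geq\gamma\|\theta\|_1.
\end{equation}
The balance condition $\max_k\|\theta^{(k)}\|_1\leq C_2\min_k\|\theta^{(k)}\|_1$ of \citet{jk} gives the second inequality with $\gamma=1/(KC_2)$. We measure signal strength and effective sample size by
\[
\Delta=\min_{k\neq\ell}\,\min_{t\in\mathbb{R}}\|P(e_k-te_\ell)\|_1,\qquad
N_k=\|\theta\|_1\cdot\min\{\theta^*,\|\theta^{(k)}_{\cL}\|_1\}.
\]
Jiang and Ke assume that all eigenvalues of $P$ have magnitude at least $\beta_n$. In that case $\|P(e_k-te_\ell)\|_1\geq\beta_n\|e_k-te_\ell\|\geq\beta_n$, so
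\begin{equation}\label{beta}
\Delta\geq\beta_n.
\end{equation}
They also assume $\|\theta^{(k)}_{\cL}\|^2\leq c_3\beta_n\|\theta^{(k)}_{\cL}\|_1\|\theta\|_1$ for a small constant $c_3$, which we do not need. Theorems~\ref{thm:signal}--\ref{thm:eff} and Corollary~\ref{cor:error} carry the same numbers as their counterparts in that paper. All proofs are in the appendix.

\paragraph{3.1 The misclassification error}
The initial clustering enters through the following notion.

\begin{definition}[\citealp{jk}]
The clustering $\hat\Pi_{\cU}$ is $b_0$-correct if, after some renaming of its $K$ clusters, $\sum_{j\in\cU}\theta_j1\{\hat z_j\neq y_j\}\leq b_0\|\theta\|_1$.
\end{definition}

The first theorem concerns the signal, and the second the noise.

\begin{theorem}\label{thm:signal}
Assume \eqref{cond}, and let $\hat\Pi_{\cU}$ be $b_0$-correct with $b_0\leq\gamma/4$. Then $\psi_{k^*}=0$ and $\min_{k\neq k^*}\psi_k\geq c_0\Delta$, where $c_0=\gamma/(2C_1\sqrt{2K})$.
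\end{theorem}

\begin{theorem}\label{thm:noise}
Assume \eqref{cond}, and let $c_1=\gamma/(16\pi^2K)$. For all $k\in[K]$ and $s\geq0$,
\begin{equation}\label{tail}
\PP\bigl(|\hat\psi_k-\psi_k|\geq s\,\big|\,\hat\Pi_{\cU}\bigr)\leq4^{K+1}\exp(-c_1s^2N_k).
\end{equation}
Hence, for $\delta\in(0,1/2)$, with probability at least $1-\delta$ we have $|\hat\psi_k-\psi_k|\leq C\sqrt{\log(1/\delta)/N_k}$ for every $k$, where $C^2=(4K+1)/c_1$.
\end{theorem}

Together they give the main error bound.

\begin{corollary}\label{cor:error}
Assume \eqref{cond}, and let $\hat\Pi_{\cU}$ be $b_0$-correct with probability at least $1-\epsilon$, where $b_0\leq\gamma/4$. With $C_0=c_0^2c_1/4$ and $\bar C=4^{K+1}$,
\[
\PP(\hat y\neq k^*)\leq\epsilon+\bar C\sum_{k=1}^K\exp\Bigl(-C_0\Delta^2\|\theta\|_1\cdot\min\{\theta^*,\|\theta^{(k)}_{\cL}\|_1\}\Bigr).
\]
\end{corollary}

In particular, AngleMin+ is consistent when $\epsilon\to0$ and $\Delta^2\min_kN_k\to\infty$.

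\medskip\noindent
{\bf Remark 1}: By \eqref{beta}, these three statements imply those of \citet{jk}. Theorem~\ref{thm:noise} omits their bias term $\|\theta^{(k)}_{\cL}\|^2/(\|\theta^{(k)}_{\cL}\|_1\|\theta\|_1)$. Moreover, $\Delta>0$ as soon as no two columns of $P$ are proportional. For example, the $3\times3$ matrix $P_{k\ell}=\cos((k-\ell)\pi/4)$ is singular but has $\Delta>0$.

\medskip\noindent
{\bf Remark 2}: As in the original statements, $K$ is fixed and the constants may depend on it. One can trade $\bar C$ against $C_0$. A probability is at most its own $(2K+2)$th root, so \eqref{tail} and Corollary~\ref{cor:error} also hold with prefactor $2$ when $c_1$ is divided by $2K+2$.

\paragraph{3.2 Comparison with an ideal classifier}
For a predictor $\tilde y$, let $\Risk(\tilde y)=\sum_{k=1}^K\PP(\tilde y\neq k\mid k^*=k)$. Let $R^*$ be the infimum of this risk over predictors that may use $A$, $X$ and every model parameter except $k^*$. As in \citet{jk}, the risk of AngleMin+ is computed conditionally on $\hat\Pi_{\cU}$ being $b_0$-correct. This conditioning does not change $R^*$, because $A$ and $\hat\Pi_{\cU}$ are independent of $X$ and their law does not involve $k^*$.

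\begin{theorem}\label{thm:eff}
Assume \eqref{cond}, and let $\hat\Pi_{\cU}$ be $b_0$-correct with $b_0\leq\gamma/4$. Suppose that for constants $C_3>C_1$ and $r_0>0$,
\begin{equation}\label{cond2}
\theta^*\leq1/C_3,\qquad\theta^*\leq C_3\min_k\|\theta^{(k)}_{\cL}\|_1,\qquad\min_{k\neq\ell}P_{k\ell}\geq r_0.
\end{equation}
Then $c\,\Risk(\hat y)\leq(R^*)^c$ for a constant $c=c(K,C_1,\gamma,C_3,r_0)\in(0,1)$.
\end{theorem}

\noindent
{\bf Remark 3}: When $R^*<1$, taking logarithms gives the original form $[-\log(c\,\Risk(\hat y))]/[-\log R^*]\geq c$. We have cleared the denominator because it need not be positive: for weak signals $R^*$ is close to $K-1$. Jiang and Ke also compute an explicit constant in the exponent for $K=2$ (their Lemma~2). We neither use nor reprove that separate result.

\paragraph{3.3 In-sample classification}
To classify $i\in\cU$, treat it as the new node and run AngleMin+ on the other $n-1$ nodes. Call the initial clustering $\hat\Pi_{\cU\setminus\{i\}}$ and the output $\hat y_i$. Let $\Risk_{ins}(\tilde y)=|\cU|^{-1}\sum_{i\in\cU}\Risk(\tilde y_i)$, where each term is understood as in Section~3.2.

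\begin{corollary}\label{cor:ins}
Assume \eqref{cond}. For every $i\in\cU$, suppose that \eqref{cond2} holds with $\theta^*=\theta_i$ and that $\hat\Pi_{\cU\setminus\{i\}}$ is $b_0$-correct with $b_0\leq\gamma/16$. Then $c\,\Risk_{ins}(\hat y)\leq(\inf_{\tilde y}\Risk_{ins}(\tilde y))^c$ for a constant $c=c(K,C_1,\gamma,C_3,r_0)\in(0,1)$.
\end{corollary}

This is Theorem~5 of \citet{jk}, without their assumption $\log|\cU|\leq C_3\beta_n^2\|\theta\|_1\min_{i\in\cU}\theta_i$.

\medskip\noindent
{\bf Conclusion and discussions}: The guarantees for AngleMin+ follow from two estimates on signed edge counts. The first also explains why a small constant clustering error is harmless however weak the signal is. We subtract two community profiles before accounting for the misclustered nodes, so the loss from those nodes is proportional to the signal itself.

\begin{thebibliography}{99}\small
\bibitem[Amini et~al.(2013)]{amini} A.~A. Amini, A.~Chen, P.~J. Bickel and E.~Levina. Pseudo-likelihood methods for community detection in large sparse networks. \emph{Annals of Statistics}, 41:2097--2122, 2013.
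\bibitem[Gao et~al.(2018)]{gao} C.~Gao, Z.~Ma, A.~Y. Zhang and H.~H. Zhou. Community detection in degree-corrected block models. \emph{Annals of Statistics}, 46:2153--2185, 2018.
\bibitem[Jiang and Ke(2023)]{jk} Y.~Jiang and T.~Ke. Semi-supervised community detection via structural similarity metrics. In \emph{ICLR}, 2023. arXiv:2306.01089.
\bibitem[Karrer and Newman(2011)]{karrer} B.~Karrer and M.~E.~J. Newman. Stochastic blockmodels and community structure in networks. \emph{Physical Review E}, 83:016107, 2011.
\bibitem[Tsybakov(2009)]{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[van der Vaart and Wellner(1996)]{vw} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Varah(1975)]{varah} J.~M. Varah. A lower bound for the smallest singular value of a matrix. \emph{Linear Algebra and its Applications}, 11:3--5, 1975.
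\bibitem[Weissman et~al.(2003)]{weissman} T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u and M.~J. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, Hewlett-Packard Laboratories, 2003.
\bibitem[Yuan et~al.(2025)]{yuan} Q.~Yuan, B.~Liu, D.~Li and L.~Xue. Strongly consistent community detection in popularity adjusted block models. arXiv:2506.07224, 2025.
\bibitem[Zhou(2026)]{zhou} Z.~Zhou. Rate-optimal spectral likelihood-ratio clustering in stochastic block models. arXiv:2610.40531, 2026.
\end{thebibliography}

\appendix

\section{Preliminaries}

Every edge in $A^{(k)}$ or $X$ has an endpoint outside $\cU$, so these edges are independent of $\hat\Pi_{\cU}$. We condition on $\hat\Pi_{\cU}$ and regard the bins as fixed. Define the profile of community $k$ by
\[
u_k=\sum_{j=1}^n\theta_jP_{y_jk}\,e_{g(j)}.
\]
Then $f(\Omega^{(k)})=\|\theta^{(k)}_{\cL}\|_1u_k$ and $f(\EE X)=\theta^*u_{k^*}$, so $\psi_k=\psi(u_k,u_{k^*})$. By \eqref{cond} and $P_{kk}=1$,
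\begin{equation}\label{size}
\gamma\|\theta\|_1\leq\|u_k\|_1\leq C_1\|\theta\|_1.
\end{equation}

\begin{lemma}\label{lem:angle}
For nonnegative $u,v\in\mathbb{R}^{2K}$ with $u\neq0$,
\[
\frac{1}{\sqrt{2K}}\min_{t\in\mathbb{R}}\frac{\|u-tv\|_1}{\|u\|_1}\;\leq\;\psi(u,v)\;\leq\;\frac{\pi\sqrt{2K}}{2}\,\frac{\|u-v\|_1}{\|u\|_1}.
\]
\end{lemma}

\begin{proof}
We have $\sin\psi(u,v)=\min_t\|u-tv\|/\|u\|$. Now use $\sin\psi\leq\psi\leq\frac\pi2\sin\psi$ on $[0,\pi/2]$ and $\|\cdot\|\leq\|\cdot\|_1\leq\sqrt{2K}\|\cdot\|$, taking $t=1$ for the upper bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:signal}}

Clearly $\psi_{k^*}=\psi(u_{k^*},u_{k^*})=0$. Rename the clusters as in Definition~1; this permutes coordinates and changes no angle. Fix $k\neq k^*$ and $t\in\mathbb{R}$, and put $x=P(e_k-te_{k^*})$. For $a\in[K]$, let $\sigma_a=\sigma_{K+a}\in\{-1,1\}$ be the sign of $x_a$, chosen arbitrarily if $x_a=0$. Then $\sigma_{g(j)}x_{y_j}=|x_{y_j}|$ unless $j$ is misclustered, in which case it is smaller by at most $2\|x\|_1$. By \eqref{dual} and \eqref{cond},
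\[
\|u_k-tu_{k^*}\|_1\;\geq\;\sum_{j=1}^n\theta_j\sigma_{g(j)}x_{y_j}
\;\geq\;(\gamma-2b_0)\|\theta\|_1\|x\|_1\;\geq\;\frac\gamma2\|\theta\|_1\Delta.
\]
Lemma~\ref{lem:angle} and \eqref{size} give $\psi_k\geq c_0\Delta$. \qed

\section{Proof of Theorem~\ref{thm:noise}}

We treat the labeled groups and the new node together. Let $I$ be $\cL\cap\cC_k$ or $\{n+1\}$, and let $u$ be $u_k$ or $u_{k^*}$ accordingly. Put $w=\sum_{i\in I}\theta_i$ and
\[
V=\sum_{i\in I}\sum_{j=1}^n\bar A_{ij}e_{g(j)},\qquad
\mu=\sum_{i\in I}\sum_{j=1}^n\Omega_{ij}e_{g(j)}=wu,\qquad m=\|\mu\|_1.
\]
Thus $V$ is $f(A^{(k)})$ or $f(X)$. Only the terms with $i=j$ distinguish $\EE V$ from $\mu$, so $\|\EE V-\mu\|_1\leq\sum_{i\in I}\theta_i^2\leq w$.

Fix $\sigma\in\{-1,1\}^{2K}$. Each edge occurs at most twice in $V$, so $\sigma'V=\sum_{i<j}a_{ij}\bar A_{ij}$ with $|a_{ij}|\leq2$ and $\sum_{i<j}|a_{ij}|\Omega_{ij}\leq m$. For $\xi\sim\mathrm{Bernoulli}(p)$ and $|h|\leq1$, we have $\EE e^{h(\xi-p)}\leq e^{p(e^h-1-h)}\leq e^{ph^2}$. By independence,
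\[
\EE e^{\lambda\sigma'(V-\mu)}\leq e^{\lambda w+2\lambda^2m},\qquad 0\leq\lambda\leq1/2.
\]
Markov's inequality and a union bound over the $4^K$ sign vectors in \eqref{dual} give
\begin{equation}\label{chernoff}
\PP(\|V-\mu\|_1\geq\tau m)\leq4^K\exp\{\lambda w-\lambda m(\tau-2\lambda)\}.
\end{equation}
All angles lie in $[0,\pi/2]$, so we may assume $s\leq\pi/2$. Choose
\[
\tau=\frac{s}{\pi\sqrt{2K}}\leq1,\qquad\lambda=\frac{\tau}{4\max\{w,1\}}.
\]
Then $\lambda w\leq1/4$ and $\tau-2\lambda\geq\tau/2$. Also $\lambda m=\frac\tau4\min\{w,1\}\|u\|_1\geq\frac\tau4\gamma N_k$, by \eqref{size} and $\theta^*\leq1$. Lemma~\ref{lem:angle}, applied to $(\mu,V)$, now yields
\[
\PP\bigl(\psi(V,u)\geq s/2\bigr)\leq4^Ke^{1/4}e^{-\gamma\tau^2N_k/8}\leq2\cdot4^Ke^{-c_1s^2N_k}.
\]
The triangle inequality on the sphere gives
\[
|\hat\psi_k-\psi_k|\leq\psi\bigl(f(A^{(k)}),u_k\bigr)+\psi\bigl(f(X),u_{k^*}\bigr),
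\]
which is also true if a count vector is zero, since the right side is then at least $\pi/2$. Adding the bounds for the two choices of $I$ proves \eqref{tail}. For the last assertion, take $s=C\sqrt{\log(1/\delta)/N_k}$ and sum over $k$. The total is $K4^{K+1}\delta^{4K+1}\leq\delta$. \qed

\section{Proof of Corollary~\ref{cor:error}}

Condition on a $b_0$-correct $\hat\Pi_{\cU}$. If $|\hat\psi_k-\psi_k|<c_0\Delta/2$ for all $k$, Theorem~\ref{thm:signal} gives $\hat\psi_{k^*}<c_0\Delta/2<\hat\psi_k$ for $k\neq k^*$, so $\hat y=k^*$. Hence \eqref{tail} implies
\begin{equation}\label{conditional}
\PP(\hat y\neq k^*\mid\hat\Pi_{\cU})\leq\bar C\sum_{k=1}^Ke^{-C_0\Delta^2N_k}.
\end{equation}
The other clusterings have total probability at most $\epsilon$. \qed

\section{Proof of Theorem~\ref{thm:eff}}

Put $J=\Delta^2\theta^*\|\theta\|_1$, and assume without loss of generality that $r_0\leq1$. By \eqref{cond2}, $N_k\geq\theta^*\|\theta\|_1/C_3$, so \eqref{conditional} gives $\Risk(\hat y)\leq K^2\bar Ce^{-C_0J/C_3}$.

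Like \citet{jk}, we bound $R^*$ by a two-point test and use the unit diagonal of $P$ to compare the exponents. Let $x=P(e_k-te_\ell)$ attain the minimum defining $\Delta$. Since $x_k+x_\ell=(1-t)(1+P_{k\ell})$, we have $|1-t|\leq\Delta$. Therefore
\[
|P_{ak}-P_{a\ell}|=|x_a-(1-t)P_{a\ell}|\leq(1+C_1)\Delta\qquad\text{for all }a\in[K].
\]
Let $Q_k$ and $Q_\ell$ be the laws of the data when $k^*=k$ and $k^*=\ell$. They differ only in the means of the independent variables $X_j$, which are $p_j=\theta^*\theta_jP_{y_jk}$ and $q_j=\theta^*\theta_jP_{y_j\ell}$. By \eqref{cond} and \eqref{cond2}, $r_0\theta^*\theta_j\leq q_j\leq C_1/C_3$. Using $\log z\leq z-1$, we bound the Kullback--Leibler divergence by
\[
\mathrm{KL}(Q_k,Q_\ell)\leq\sum_{j=1}^n\frac{(p_j-q_j)^2}{q_j(1-q_j)}\leq C_4J,\qquad C_4=\frac{(1+C_1)^2}{r_0(1-C_1/C_3)}.
\]
The Bretagnolle--Huber inequality \citep[Lemma~2.6]{tsybakov} states that $Q(E^c)+Q'(E)\geq\frac12e^{-\mathrm{KL}(Q,Q')}$ for all probability measures $Q,Q'$ and events $E$. Taking $E=\{\tilde y=k\}$ gives
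\begin{equation}\label{lower}
R^*\geq\tfrac12e^{-C_4J}.
\end{equation}
For any $0<c\leq\min\{C_0/(C_3C_4),\,1/(2K^2\bar C)\}$, we conclude that $c\,\Risk(\hat y)\leq\frac12e^{-cC_4J}\leq(R^*)^c$. \qed

\section{Proof of Corollary~\ref{cor:ins}}

Let $R_i^*$ be the ideal risk when $i$ is the new node. We first check that $c\,\Risk(\hat y_i)\leq(R_i^*)^c$ for every sufficiently small constant $c$.

If $\|\theta\|_1\geq2/\gamma$, deleting $i$ leaves each community with weight at least $\gamma\|\theta\|_1/2$, and the network with weight at least $\|\theta\|_1/2$. The proof of Theorem~\ref{thm:eff} then applies with $\gamma/2$ and $2b_0$ in place of $\gamma$ and $b_0$. If $\|\theta\|_1<2/\gamma$, then $J$ is bounded by a constant, because $\Delta\leq KC_1$. Inequality \eqref{lower}, which does not use balance, bounds $R_i^*$ below by a positive constant. The claim then follows from $\Risk(\hat y_i)\leq K$.

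Since $z\mapsto z^c$ is concave,
\[
c\,\Risk_{ins}(\hat y)\leq\frac1{|\cU|}\sum_{i\in\cU}(R_i^*)^c\leq\Bigl(\frac1{|\cU|}\sum_{i\in\cU}R_i^*\Bigr)^c\leq\Bigl(\inf_{\tilde y}\Risk_{ins}(\tilde y)\Bigr)^c,
\]
as required. \qed

\end{document}
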